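# The Price of Finding an Easy Trade-off in Multi-objective Contextual Bandits with Similarity Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-objective contextual bandit problem with similarity information, the known Pareto regret bound is $\tilde O(T^{(1+p)/(2+p)})$, where the Pareto zooming dimension $p$ measures the neighborhood of the whole Pareto front. A learner, however, needs only one point of the front for each context. We ask whether it can do as well as the easiest point, whose own zooming dimension $d$ may be much smaller than $p$. We show that it cannot, and we determine the loss. The minimax Pareto regret has exponent $(1+d_e)/(2+d_e)$, where $d_e$ is an explicit function of $d$, $p$, the number of objectives and the dimensions of the context and arm sets. Whenever $d<p$, we have $d<d_e<p$. For two objectives, $d_e$ tends to $\min\{d+1,(d+p)/2\}$ as the arm dimension grows. One algorithm, Rival Zooming (RZ), attains the exponent without knowing $d$ or $p$. The lower bound matches it up to a factor $T^{\epsilon}$, even for learners that know both.

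## 1 INTRODUCTION

Bandit problems with several objectives rarely have a single best arm. They have a front of Pareto optimal arms, and the Pareto regret charges nothing for playing any of them. Some parts of the front can be much easier to learn than others. One trade-off may be attained at a sharp peak, and another somewhere on a nearly flat region that must be searched in detail.

Turğay, Öner and Tekin [1] studied Pareto regret for rewards that are Lipschitz in the context and the arm. Their algorithm, Pareto Contextual Zooming (PCZ), is designed to spread its plays over the front, and its bound depends on the Pareto zooming dimension $p$. They observe that a single objective generally has a smaller zooming dimension. Their lower bound uses identical objectives, for which the two dimensions agree. This suggests a question: *if some unknown trade-off has zooming dimension $d<p$, how small can the Pareto regret be?*

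We answer this question for cubes with the sup norm. Suppose there are $m\ge2$ objectives, contexts have dimension $d_x$, and context-arm pairs have dimension $k$. Put
$$\kappa=\min\{m-1,\,p-d_x\},\qquad \beta=\max\Big\{0,\,1-\frac{m-2}{\kappa}\Big\},\qquad \eta=\frac{k-p}{k+1},$$
$$q=\min\Big\{p-d,\ \ m-1,\ \ \frac{m-2+\beta(p-d)}{1+\beta\eta}\Big\}.\tag{1}$$
We prove that the minimax regret exponent is
$$\gamma=\frac{1+d_e}{2+d_e},\qquad\text{where}\qquad d_e=d+\frac{q\,(k-d)}{k+q+1}.\tag{2}$$

If $d<p$, then $q>0$ and $d<d_e<p$. Thus an easy trade-off always helps by a power of $T$, and finding it always costs a power of $T$. Three cases illustrate the formula.

* Take two objectives on an interval, no contexts, $d=0$ and $p=1$. A learner who is told the easy trade-off gets exponent $1/2$, and PCZ guarantees $2/3$. The true exponent is $4/7$.
* For two objectives and $k\to\infty$, we have $d_e\to\min\{d+1,(d+p)/2\}$.
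* For $p-d_x\ge m-1$ and $k\to\infty$, the price $d_e-d$ has three phases. It equals $p-d$ until $p-d=m-2$, then grows with slope $1/m$, and stays at $m-1$ once $p-d\ge2(m-1)$.

The exponent balances the cost of comparing trade-offs against the cost of committing to a hard one. The middle phase comes from a dichotomy. Either the trade-offs compete with mostly different arms, so that a random one is cheap, or a few arms compete with all of them. In the second case a bound on antichains shows that few trade-offs need to be followed.

Section 2 reviews earlier work and Section 3 sets up the problem. RZ is described in Section 4 and analyzed in Section 5. The lower bound is in Section 6, and Section 7 concludes. Three technical proofs are in the appendix.

## 2 RELATED WORK

We discuss bandits with similarity information, then multi-objective bandits, and then their combination.

For scalar Lipschitz rewards, zooming dimension $d_z$ gives regret $\tilde O(T^{(1+d_z)/(2+d_z)})$, with contexts [2] or without them [3, 4]. Potfer and Perchet [5] refine this bound when the set of maximizers is large. Adapting to unknown smoothness has a polynomial cost [6]. The cost found here is of a different kind, since it remains when every parameter of the class is known.

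Pareto regret was introduced by Drugan and Nowé [7], who also used Chebyshev scalarizations. Xu and Klabjan [8] relate it to the regrets of the individual objectives. The work closest to our question is that of Guan and Xu [9]. With $K$ stochastic arms, they obtain regret $O(K\log T/g^\dagger)$, where $g^\dagger$ is the gap of the easiest objective. They study the easiest coordinate of adversarial problems in [10]. These papers compare with finitely many objectives, whereas we compare with every trade-off. Hierarchical optimization of a given Chebyshev scalarization is analyzed in [11].

Contextual multi-objective problems have been studied with a dominant objective [12] and with generalized linear rewards [13]. For the class considered here, the best earlier bounds we know of are those in Table 1.

**Table 1: Regret exponents for the class of Definition 3**

| Result | Type | Exponent | Interval example |
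|---|---|---|---|
| PCZ [1] | upper | $(1+p)/(2+p)$ | $2/3$ |
| Zooming on one objective [2], using $d_z\le p$ | upper | $(1+p)/(2+p)$ | $2/3$ |
| Identical objectives [1, 2] | lower | $(1+d)/(2+d)$ | $1/2$ |
| This paper | upper and lower | $(1+d_e)/(2+d_e)$ | $4/7$ |

We borrow several tools: phased elimination on a tree of context cells [14], regret balancing [15], greedy covering [16], and the grid count behind approximate Pareto sets [17]. Hiding bumps in a tree of balls is the standard route to scalar lower bounds [3].

## 3 PROBLEM DESCRIPTION

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal Y=[0,1]^{d_y}$, with $d_x\ge0$, $d_y\ge1$ and $k=d_x+d_y$. All distances use the sup norm. The contexts $x_1,\dots,x_T$ are arbitrary and fixed in advance. In round $t$, the learner sees $x_t$, chooses $y_t\in\mathcal Y$, and observes $\mu_{y_t}(x_t)+\xi_t\in\mathbb R^m$. Each coordinate of $\xi_t$ is $1$-sub-Gaussian given everything that precedes it.

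**Assumption 1.** Each $\mu^i_y(x)$ takes values in $[0,1]$ and is $1$-Lipschitz in $(x,y)$.

We write $u\succeq v$ if $u^i\ge v^i$ for all $i$. A scalar added to a vector is added to every coordinate.

**Definition 1 (Pareto regret).** An arm $y$ is *Pareto optimal* at $x$ if $\mu_{y'}(x)\succeq\mu_y(x)$ implies $\mu_{y'}(x)=\mu_y(x)$. The Pareto gap and the Pareto regret are
$$\Delta_y(x)=\max_{y'}\min_i\big(\mu^i_{y'}(x)-\mu^i_y(x)\big),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Delta_{y_t}(x_t).$$

This is the gap of [1, 7], namely the infimum of the $\lambda\ge0$ for which $\mu_y(x)+\lambda$ is undominated.

**Definition 2 (Rivals).** An arm $y$ is a *$\rho$-rival* of $y^*$ at $x$ if $\mu_y(x)\succeq\mu_{y^*}(x)-\rho$.

Let $\mathcal N_\rho(\cdot)$ be the least number of sets of diameter at most $\rho$ needed to cover a set.

**Definition 3.** The class $\mathcal M(d,p,c)$ consists of the $\mu$ that satisfy Assumption 1 and the following conditions.

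* **(P)** $\mathcal N_\rho(\{(x,y):\Delta_y(x)\le\rho\})\le c\rho^{-p}$ for all $\rho\in(0,1]$.
* **(E)** Every context $x$ has a Pareto optimal arm $y^*(x)$ whose set of $\rho$-rivals has $\mathcal N_\rho\le c\rho^{-(d-d_x)}$ for all $\rho\in(0,1]$.

Up to the value of $c$, (P) says that the Pareto zooming dimension of [1] is at most $p$. Multiplying either tolerance by a constant, or counting dyadic cells of side $\rho$ instead of covering sets, only changes $c$. We use this without further comment.

Condition (E) says that some scalarization is easy at each context. Call $f:\mathbb R^m\to\mathbb R$ a *scalarization* if it is nondecreasing and $f(u+\lambda)=f(u)+\lambda$ for all scalars $\lambda$. Such an $f$ is $1$-Lipschitz. Examples are single objectives, weighted averages and the Chebyshev functions
$$f_v(u)=\min_i(u^i-v^i).$$
The *$f$-gap* $\max_{y'}f(\mu_{y'}(x))-f(\mu_y(x))$ is at least $\Delta_y(x)$. Every $f$ has a Pareto optimal maximizer, and the $\rho$-rivals of that maximizer have $f$-gap at most $\rho$. Conversely, if $y^*$ is Pareto optimal and $v=\mu_{y^*}(x)$, its $\rho$-rivals are exactly the arms with $f_v$-gap at most $\rho$.

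We assume $d_x\le d\le p\le k$ and leave out the degenerate case $p=d_x$. Write
$$d'=d-d_x,\qquad p'=p-d_x,\qquad \theta=1+\frac q{k+1},\qquad g=p-d-\eta q\ge0 .$$
For $s\in(0,1]$, $r=s^\theta$ and $R=s^{-(d+q+1)}$, comparing exponents gives
$$R=s^{-d}(s/r)^k\,r^{-1}=s^{g}\,r^{-p-1}=r^{-(1+d_e)}=(R/r)^\gamma.\tag{3}$$

## 4 THE LEARNING ALGORITHM

RZ runs several base learners. A base learner has a search depth $J$, a cap $n$ on the number of rivals, and an overlap threshold $G$. There is one base learner for each integer $0\le J\le\log_2T$ and each pair $n,G$ of powers of two in $[1,2T^k]$. This gives $M=O(\log^3T)$ learners.

Each learner keeps its own samples and a *charge*, initially zero. In every round, RZ passes the context to a learner with the smallest charge. That learner acts by Algorithm 1.

Cells of depth $j$ are the dyadic cubes of side $\rho_j=2^{-j}$, taken so that they form a partition. If $d_x=0$, there is one context cell at each depth. A learner maintains a partition of $\mathcal X$ into cells called *nodes*. A node carries a set $S$ of arm cells of its own depth. It is either *searching*, with a region $U\subseteq\mathbb R^m$, or *committed*, with a target $v\in\mathbb R^m$. The first node is $\mathcal X$, searching, with $S=\{\mathcal Y\}$ and $U=\mathbb R^m$. Let $L_j=\lceil8(k+3)4^j\log T\rceil$.

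---

**Algorithm 1: One round of the base learner $(J,n,G)$**

1. Find the node $X\ni x_t$. Let $j$ be its depth and $\rho=\rho_j$. Play the center of a cell of $S$ that has been played least often in this node. Add $34\rho$ to the charge.
2. End the round unless this play completes $L_j$ plays of every $B\in S$. Otherwise, let $z_B\in\mathbb Z^m$ be the sample mean of $B$ in this node, divided by $\rho$ and rounded to the nearest integer vector.
3. If $X$ is committed, set $S'=\{B\in S:f_v(\rho z_B)\ge\max_{B'\in S}f_v(\rho z_{B'})-4\rho\}$ and go to step 8.
4. Let $S_B=\{B'\in S:z_{B'}\succeq z_B-8\}$. The set $\mathcal C$ of *candidates* consists of the $B\in S$ such that
   * (a) $\rho(z_B-6)\in U$;
   * (b) no $B'\in S$ has $z_{B'}\succeq z_B+5$;
   * (c) $|S_B|\le n$.

   If $\mathcal C=\emptyset$, end the round. The node *stalls* and is never refined.
5. If $j=J$, make a *forced commitment*: take any $B\in\mathcal C$, set $v=\rho z_B$ and $S'=S_B$, and go to step 8.
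6. Set $\mathcal C'=\mathcal C$. While some $B'\in S$ lies in $S_B$ for more than $|\mathcal C'|/G$ of the cells $B\in\mathcal C'$, *mark* $B'$ and delete those cells from $\mathcal C'$.
7. If $\mathcal C'\ne\emptyset$, make a *random commitment*: draw $B$ uniformly from $\mathcal C'$, and set $v=\rho z_B$ and $S'=S_B$. Otherwise, *continue* searching with
$$S'=\bigcup_{B\in\mathcal C}S_B,\qquad U\leftarrow\bigcup_{B\in\mathcal C}\{u:u\succeq\rho(z_B-6)\}.$$
8. Replace $X$ by its children. Each child receives all children of the cells in $S'$, together with the resulting status and its $U$ or $v$.

---

Test (c) discards Pareto optimal arms that have too many rivals. A discarded arm could dominate a retained arm, so the learner must remember where its knowledge is complete. The region $U$ does this: no arm with reward in $U$ has been discarded.

## 5 REGRET ANALYSIS

In this section, implicit constants depend only on $m,d_x,d_y,d,p,c$. A *pair* is a product $X\times B$ of a node and one of its arm cells. Let $\mathcal E$ be the event that every vector $z_B$ computed by any learner satisfies
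$$\|\rho z_B-\mu_y(x)\|\le2\rho\qquad\text{for all }(x,y)\in X\times B.\tag{4}$$

**Lemma 1.** $\Pr(\mathcal E^c)=O(1/T)$.

The proof is in Appendix A. The next lemma shows that charges bound regret even for a learner with the wrong parameters.

**Lemma 2.** *On $\mathcal E$, the following hold for every node $X$ of every learner and every $x\in X$.*

1. *If $X$ is searching and $\mu_y(x)\in U$, then $y$ lies in a cell of $S$.*
2. *If $X$ is committed, every maximizer of $y\mapsto f_v(\mu_y(x))$ lies in a cell of $S$.*
3. *If $X$ has depth $j$, every arm $y$ in a cell of $S$ has $\Delta_y(x)\le34\rho_j$.*

*Proof.* The claims hold at the first node. We show that they pass from a node of side $\rho$ to its children.

Suppose that $X$ is searching and $B$ is a candidate. The set $U$ is upward closed. Hence (a), claim 1 and (4) give
$$\mu_y(x)\succeq\rho(z_B-6)\quad\Longrightarrow\quad y\text{ lies in a cell of }S_B.\tag{5}$$
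If the search continues, this proves claim 1 for the children. If the node commits to $B$, the arms of $B$ have $f_v$-value at least $-2\rho$. Every maximizer then satisfies the premise of (5), which proves claim 2.

An arm $y$ in a cell of $S_B$ has $\mu_y(x)\succeq\rho(z_B-10)$. If $\Delta_y(x)\ge17\rho$, some $y'$ has $\mu_{y'}(x)\succeq\rho(z_B+7)$. By (5), $y'$ lies in a cell $B'\in S$, and by (4), $z_{B'}\succeq z_B+5$. This contradicts (b). Since $17\rho=34\rho_{j+1}$, claim 3 follows.

Now suppose that $X$ is committed, and let $f^*$ be the maximal $f_v$-value at $x$. By (4), every estimate $f_v(\rho z_B)$ is at most $f^*+2\rho$, and the cell of a maximizer has estimate at least $f^*-2\rho$. That cell is therefore kept. Every kept cell has estimate at least $f^*-6\rho$, so its arms have $f_v$-gap at most $8\rho$. This proves claims 2 and 3. ∎

**Lemma 3.** *There is a constant $C_0\ge1$ such that, for $\mu\in\mathcal M(d,p,c)$ and on $\mathcal E$, a learner with $n\ge C_02^{Jd'}$ never stalls.*

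*Proof.* Fix $x$ and write $\mu^*=\mu_{y^*(x)}(x)$. We prove by induction that every searching node containing $x$ satisfies $\mu^*-8\rho\in U$. This holds at the first node.

Suppose it holds at $X$, and that $X$ reaches step 4. By Lemma 2, $y^*(x)$ lies in a cell $B\in S$. We check that $B$ is a candidate.

* Test (a) holds because $\rho(z_B-6)\succeq\mu^*-8\rho$.
* If (b) failed, some arm would have reward $\succeq\mu^*+\rho$, contradicting Pareto optimality.
* All arms in cells of $S_B$ are $12\rho$-rivals of $y^*(x)$. By (E), $|S_B|\le C_0\rho^{-d'}\le n$, because searching nodes have depth at most $J$.

So $X$ does not stall. If the search continues, the new region contains $\mu^*-4\rho=\mu^*-8\rho_{j+1}$, since $\rho(z_B-6)\preceq\mu^*-4\rho$. ∎

We next bound the work done when the search continues. For $A\subset\mathbb Z^m$ and an integer $\ell\ge1$, let $Q_\ell(A)$ be the number of boxes $\ell\iota+\{0,\dots,\ell-1\}^m$, $\iota\in\mathbb Z^m$, that meet $A$. A *diagonal* is a line parallel to $(1,\dots,1)$.

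**Lemma 4.** *Let $A,H\subset\mathbb Z^m$ be finite, with $A$ an antichain for $\preceq$. Suppose that every $a\in A$ has some $h(a)\in H$ with $h(a)\succeq a$, and that no $a\in A$ and $h\in H$ satisfy $h\succeq a+13$. Then, for every $\ell\ge1$,*
$$|A|\le13m\,\ell^{m-2}\big(|H|+m2^{m-1}Q_\ell(A)\big).$$

*Proof.* First count the $a$ for which all coordinates of $h(a)-a$ are less than $\ell$. Some coordinate of this difference lies in $\{0,\dots,12\}$. Choose $h(a)$, that coordinate, its value, and the values of $m-2$ specified other coordinates. Since $A$ is an antichain, these choices determine $a$. There are at most $13m\ell^{m-2}|H|$ choices.

For the remaining points, let
$$\Lambda=\{u\in\mathbb Z^m:a\preceq u\preceq h\text{ for some }a\in A,\ h\in H\}.$$
No $u,u'\in\Lambda$ satisfy $u'\succeq u+13$, so each diagonal contains at most $13$ points of $\Lambda$. A box with $2\ell$ lattice points per side therefore contains at most $13m(2\ell)^{m-1}$ points of $\Lambda$.

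Fix a coordinate $i$, with unit vector $e_i$. If $h(a)^i-a^i\ge\ell$, the segment $a+\{0,\dots,\ell-1\}e_i$ lies in $\Lambda$. These segments are disjoint, because $A$ is an antichain. They lie in $Q_\ell(A)$ boxes with $2\ell$ points per side. Their number is thus at most $13m(2\ell)^{m-1}Q_\ell(A)/\ell$. Summing over $i$ completes the proof. ∎

Let $J$ be the largest integer with $2^{J(d+q+1+\theta)}\le T$. Set $s=2^{-J}$, and take $r$ and $R$ as in (3), so that $T\asymp R/r$. The *tuned learner* uses this $J$ and the least powers of two with $n\ge C_0s^{-d'}$ and $G\ge s^{-g}$. For large $T$ it is one of the base learners.

**Lemma 5.** *For $\mu\in\mathcal M(d,p,c)$ and on $\mathcal E$, the searching nodes of the tuned learner have $O(s^{-d-q}\log T)$ pairs in total at each depth.*

*Proof.* If $q=p-d$, this follows from Lemma 2 and (P).

Otherwise, fix $j<J$ and put $\rho=\rho_j$. Sums below run over the nodes $X$ of depth $j$ that continue the search. Let $A_X$ be the set of minimal elements of $\{z_B:B\in\mathcal C\}$. The set $S_B$ depends only on $z_B$ and grows as $z_B$ decreases, so $|S'|\le n|A_X|$. Each kept pair has $2^k$ children, and $n=O(s^{-d'})$. It is therefore enough to show
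$$\sum_X|A_X|=O(s^{-d_x-q}\log T).\tag{6}$$

Let $w\in[\rho,1]$ be a power of two and let $\ell=w/\rho$. We bound $Q_\ell(A_X)$ in two ways.

First, by (b), each diagonal contains the indices $\iota$ of at most five boxes that meet $A_X$. Since $A_X\subset[-2,2^j+2]^m$,
$$Q_\ell(A_X)=O(w^{-(m-1)}).\tag{7}$$
There are at most $\rho^{-d_x}$ nodes, so taking $\ell=1$ proves (6) when $q=m-1$.

Second, candidates inside one arm cell of side $w$ have vectors $z_B$ within distance $\ell+4$ of each other, so they account for $O(1)$ boxes. The product of such an arm cell with the ancestor of $X$ of side $w$ meets $\{\Delta\le34w\}$. By (P) there are $O(w^{-p})$ such products, and each arises from at most $\ell^{d_x}$ nodes. Hence $\sum_XQ_\ell(A_X)=O(\rho^{-d_x}w^{-p'})$. Together with (7), this gives
$$\sum_XQ_\ell(A_X)=O(\rho^{-d_x}w^{-\kappa}).$$

Let $H_X=\{z_{B'}+8:B'\text{ is marked}\}$. Each mark deletes more than a fraction $1/G$ of $\mathcal C'$, and $|\mathcal C|\le T$. Thus $|H_X|\le1+G\log T$. Every candidate was deleted, so every point of $A_X$ lies below a point of $H_X$. By (b), no $h\in H_X$ and $a\in A_X$ satisfy $h\succeq a+13$. Lemma 4 gives
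$$\sum_X|A_X|=O\Big(\rho^{-d_x}(w/\rho)^{m-2}\big(G\log T+w^{-\kappa}\big)\Big).\tag{8}$$

In the remaining case, $q<\min\{p-d,m-1\}\le\kappa$, and (1) gives $q=m-2+\beta g$. In particular, $\kappa>m-2$. With $\omega=g/\kappa$ we get $q=(1-\omega)(m-2)+\omega\kappa$, so $\omega\in[0,1)$. Choose $w$ within a factor two of $\max\{\rho,s^\omega\}$. Then $w/\rho=O(s^{\omega-1})$ and $w^{-\kappa}=O(s^{-g})$, and (8) implies (6). ∎

**Theorem 1.** *For every $\mu\in\mathcal M(d,p,c)$, every context sequence and every $T\ge3$, RZ satisfies*
$$\mathbb E[\mathrm{Reg}(T)]=O\big(T^{\gamma}\log^5T\big).$$

*Proof.* We may assume that $T$ is large. We first bound the charge of the tuned learner on $\mathcal E$.

Rounds at depths with $\rho_j<r$ contribute at most $34rT=O(R)$. By Lemma 3, a pair of depth $j$ is played at most $L_j$ times, so it contributes $O(\rho_j^{-1}\log T)$. The pairs with $\rho_j\ge r$ are of three kinds.

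*Pairs of searching nodes.* By Lemma 5, these contribute $O(s^{-d-q-1}\log^2T)=O(R\log^2T)$.

*Pairs below a forced commitment.* At depth $j$ there are at most $s^{-d_x}n(s/\rho_j)^k$ of these. By (3), they contribute $O(s^{-d}(s/r)^kr^{-1}\log T)=O(R\log T)$.

*Pairs below a random commitment.* By Lemma 2 and (P), those of depth $j$ belong on $\mathcal E$ to a deterministic family of $O(\rho_j^{-p})$ products. Fix a product $X\times B$ in this family. At most one ancestor of $X$ makes a commitment. If it is random, step 6 ensures that the ancestor of $B$ is kept with conditional probability at most $1/G$. By (3), the expected contribution is $O(r^{-p-1}G^{-1}\log T)=O(R\log T)$.

RZ always uses a learner with the smallest charge, and one round adds at most $34$. So every final charge exceeds that of the tuned learner by at most $34$. On $\mathcal E$, Lemma 2 bounds the regret by the sum of all charges. With Lemma 1,
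$$\mathbb E[\mathrm{Reg}(T)]=O(MR\log^2T)+T\Pr(\mathcal E^c)=O(R\log^5T).$$
Finally, $R\asymp T^\gamma$ by (3). ∎

**Remark.** Step 3 works for any scalarization $f$, and keeps only arms with $f$-gap at most $8\rho$. A learner committed to $f$ from the start therefore has charge $\tilde O(T^{(1+d_z)/(2+d_z)})$, where $d_z$ is the exponent in (P) with the $f$-gap in place of $\Delta$. Adding such learners to RZ matches the best of any fixed finite list of scalarizations, up to logarithms. The next section shows that this is impossible for the family of all trade-offs.

## 6 LOWER BOUND

The hard instances offer the learner two options. *Plateaus* are almost optimal, but improving on them requires finding a very small bump. *Tickets* are costly to test, and a few of them carry a sharp peak that makes (E) hold. Many tickets share the same plateaus, which keeps the Pareto zooming dimension small.

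We have $q+d'>0$, because $d'=0$ implies $d<p$. Fix $\epsilon\in(0,1/4]$ with
$$3\epsilon<q+d',\qquad 2\epsilon<d'+\frac{qd_y}{k+1}.$$
In this section, implicit constants depend only on $m,d_x,d_y,d,p,\epsilon$. The next lemma, proved in Appendix B, supplies the branching rates of the construction.

**Lemma 6.** *There are $\omega\in[0,1]$ and $\kappa_1,\kappa_2,\nu_1,\nu_2\ge0$ such that*
$$\kappa_1\le m-1,\qquad\kappa_2\le m-2,\qquad\kappa_i+\nu_i\le p'\ \ (i=1,2),\qquad\nu_1\le d'\le\nu_2,$$
$$\omega\kappa_1+(1-\omega)\kappa_2=q,\qquad\omega\nu_1+(1-\omega)\nu_2=d',\qquad\omega\kappa_1\le g.$$

**Scales.** Let $b\ge16$ be a large constant integer. Let $J$ be the least positive integer for which $s=b^{-J}$ satisfies $s^{4\epsilon-(d+q+1+\theta)}\ge T$. Set
$$R=s^{-(d+q+1)},\qquad r=\frac{s}{4\lceil s^{1-\theta}\rceil},\qquad J_1=\lfloor\omega(J-1)\rfloor.$$
Then $r\asymp s^\theta$, so (3) holds up to constants, and
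$$rT\asymp s^{4\epsilon}R.\tag{9}$$

**Islands.** A level $j\in\{1,\dots,J\}$ has type $1$ if $j\le J_1$ and type $2$ otherwise. For a level of type $i$, choose the following two sets.

* A set $D_j$ of $\lceil b^{\kappa_i-\epsilon}\rceil$ *digits*. A digit is a vector of $\mathbb Z^m$ with coordinate sum zero and norm at most $b/16$. For type $2$, its last coordinate is also zero.
* A set $E_j$ of $\lceil b^{\nu_i-\epsilon}\rceil$ *labels*.

For large $b$ there are enough digits, and
$$|D_j|\le b^{\kappa_i},\qquad|E_j|\le b^{\nu_i},\qquad(|D_j|+1)|E_j|\le8b^{d_y-\epsilon}\le\lfloor b/2\rfloor^{d_y}.$$

A cube of side $b^{1-j}$ contains $\lfloor b/2\rfloor^{d_y}$ closed grid cubes of side $b^{-j}$ at mutual distance at least $b^{-j}$. Starting from $\mathcal Y$, recursively assign distinct such cubes to the letters in $(D_j\cup\{\star\})\times E_j$. A word of length $J$ then names a cube of side $s$. Denote its digits by $u_1,\dots,u_J$.

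The cube is a *ticket* if no digit is $\star$. It is a *plateau* if $u_j=\star$ exactly when $j>J_1$. Both kinds are called *islands*, and $\mathcal I$ is their union. The *group* of an island is $(u_1,\dots,u_{J_1})$. Define
$$V_I=\sum_{j\le J}u_jb^{-j}\ \ \text{for a ticket},\qquad V_I=\sum_{j\le J_1}u_jb^{-j}+\tfrac18b^{-J_1}(1,\dots,1,0)\ \ \text{for a plateau}.$$

A digit sum over the levels beyond $j$ has norm at most $b^{-j}/8$. Also, a nonzero integer vector with sum zero has a coordinate that is at least $1$. These two facts give (I1)–(I3) below. Multiplying the alphabet sizes and using Lemma 6 gives (I4).

* **(I1)** If the words of $I$ and $I'$ first differ at level $j$, then $\mathrm{dist}(I,I')\ge b^{-j}$ and $\|V_I-V_{I'}\|\le b^{1-j}$.
* **(I2)** If $I$ is a ticket and $I'$ is a plateau of its group, then $V_I\preceq V_{I'}$, with equality in the last coordinate.
* **(I3)** Let $I$ be a ticket. If the digits of $I$ and $I'$ first differ at level $j$, and neither is $\star$ there, then $\max_i(V^i_I-V^i_{I'})\ge b^{-j}/2$.
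* **(I4)** Island words have $O(b^{jp'})$ prefixes of length $j$, of which $O(b^{jd'})$ have any given digits. There are $\Omega(s^{2\epsilon-q-d'})$ tickets and $O(s^{-g-d'})$ plateaus. Each group has $\Omega(s^{\epsilon-d'})$ plateaus.

**Rewards.** Let $\Phi_0$ equal $V_I-s/8$ on each ticket $I$ and $V_I$ on each plateau $I$. By (I1) it is $2b$-Lipschitz. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [18]. Extend each coordinate of $\Phi_0$ to $\mathcal Y$ in this way, and put
$$\Phi(y)=\Phi_0(y)-(2b+1)\,\mathrm{dist}(y,\mathcal I).$$

A *large site* is a product $X\times B$, where $X$ is a cube of the $s$-grid of $\mathcal X$ and $B$ is a ticket. A *small site* is a product $X\times B$ of cubes of the $r$-grids, with $B$ inside a plateau. If $B$ has side $\sigma\in\{s,r\}$ and center $y_B$, the bump of the site is
$$\max\{0,\ \sigma/4-\mathrm{dist}(x,X)-\|y-y_B\|\}.$$

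Switch the sites on independently, large sites with probability $\pi_1$ and small sites with probability $\pi_2$, where
$$\pi_1=s^{q+d'-3\epsilon},\qquad\pi_2=s^{d'-2\epsilon}(r/s)^{d_y}.$$
Both probabilities tend to zero as $T\to\infty$. Let $\psi$ be the maximum of zero and the bumps that are on. Define
$$F_y(x)=\Phi(y)+\psi(x,y),\qquad\mu=\tfrac12+\alpha F,\qquad\alpha=\frac1{8b+8}.$$
The function $F$ is $(4b+3)$-Lipschitz and has norm at most $1$ on the islands, so Assumption 1 holds. The noise vectors are independent standard Gaussians.

Let $\mathcal W$ be the event that every context cube of the $s$-grid has a large site on, and every context cube of the $r$-grid has a small site on in every group. These are polynomially many requirements in $1/s$. By (I4), each fails with probability $\exp(-\Omega(s^{-\epsilon}))$. Hence $\Pr(\mathcal W^c)\le T^{-2}$ for large $T$.

On $\mathcal W$, for every context and every plateau $I$, some arm of the same group has $F$-value $V_I+r/4$. Also, $\Phi(y)$ lies below the value of $\Phi$ on a nearest island. With (I2), this gives
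$$\psi(x,y)=0\ \Longrightarrow\ \Delta_y(x)\ge\frac{\alpha r}4,\ \text{ and }\ \Delta_y(x)\ge\frac{\alpha s}8\text{ if }y\text{ is in a ticket}.\tag{10}$$

**Lemma 7.** *There is a constant $c$, independent of $T$, such that $\mu\in\mathcal M(d,p,c)$ on $\mathcal W$.*

The proof is in Appendix C.

**Contexts.** Inside each cube of the $s$-grid of $\mathcal X$, take the concentric cube of side $s/2$. The contexts cycle through the $(2r)^{-d_x}$ centers of the $r$-grid cubes that tile these concentric cubes.

A round *visits* the site $X\times B$ if $x_t\in X$ and $y_t$ is in the interior of $B$. A round visits at most one site, and the bumps of all other sites vanish in that round. Let $N_1^{\rm on}$ and $N_1^{\rm off}$ count the visits to large sites that are on and off. Define $N_2^{\rm on}$ and $N_2^{\rm off}$ in the same way for small sites.

**Lemma 8.** *Let $\sigma_1=s$ and $\sigma_2=r$. For large $T$, every learner satisfies*
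$$\mathbb E N_i^{\rm on}=O\big(\pi_i(1+T\sigma_i^{d_x+2})\big)\,\mathbb E N_i^{\rm off},\qquad i=1,2.$$

*Proof.* Fix a site of side $\sigma=\sigma_i$ and the states of all other sites. Let $N$ count the visits to it. By (3) and (9), $T=\Omega(r^{-d_x})$, so $N\le\tau$ for some $\tau=O(T\sigma^{d_x})$.

Let $P_0$ and $P_1$ be the laws of the history when the site is off and on, with densities $\varphi_0$ and $\varphi_1$. The mean rewards differ only during visits, and by at most $\sigma$ in each coordinate. The chain rule gives $\mathrm{KL}(P_0\|P_1)\le\frac12m\sigma^2\,\mathbb E_0N$. Moreover,
$$\varphi_1\le2\varphi_0+2(\sqrt{\varphi_1}-\sqrt{\varphi_0})^2,\qquad\int(\sqrt{\varphi_1}-\sqrt{\varphi_0})^2\le\mathrm{KL}(P_0\|P_1).$$
Hence $\mathbb E_1N\le(2+m\tau\sigma^2)\,\mathbb E_0N$. Averaging over the independent states gives
$$\mathbb E[N\mathbf 1_{\rm on}]\le\frac{\pi_i}{1-\pi_i}(2+m\tau\sigma^2)\,\mathbb E[N\mathbf 1_{\rm off}].$$
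Summing over the sites proves the lemma. ∎

**Theorem 2.** *For every $\epsilon'>0$ there is a constant $c$ such that the following holds for all large $T$. There is a context sequence on which every learner has*
$$\sup_{\mu\in\mathcal M(d,p,c)}\mathbb E[\mathrm{Reg}(T)]\ge T^{\gamma-\epsilon'}.$$

*Proof.* Use the construction with $4\epsilon<\epsilon'$. Suppose that $\mathbb E[\mathrm{Reg}(T)\mathbf 1_{\mathcal W}]\le\alpha rT/8$. By (10),
$$\mathbb EN_1^{\rm off}\le rT/s+T\Pr(\mathcal W^c)=O(rT/s).$$
Both $N_1^{\rm off}$ and $N_2^{\rm off}$ are also at most $T$. From (3) and (9),
$$\pi_1s^{d_x+1}\,rT\asymp s^{\epsilon},\qquad\pi_2\,r^{d_x+2}\,T\asymp s^{2\epsilon}.$$
Lemma 8 now gives
$$\mathbb E[N_1^{\rm on}+N_2^{\rm on}]=O\big((\pi_1+s^\epsilon+\pi_2+s^{2\epsilon})T\big)=o(T).$$
In every round not counted here, $\psi(x_t,y_t)=0$. By (10), $\mathbb E[\mathrm{Reg}(T)\mathbf 1_{\mathcal W}]\ge(1-o(1))\,\alpha rT/4$, which is a contradiction for large $T$.

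Some realization in $\mathcal W$ therefore has expected regret greater than $\alpha rT/8\asymp s^{4\epsilon}R$. It belongs to $\mathcal M(d,p,c)$ by Lemma 7. Since $R\asymp(R/r)^\gamma=\Omega(T^\gamma)$ and $s=\Omega(1/T)$, its regret is $\Omega(T^{\gamma-4\epsilon})$. ∎

Theorems 1 and 2 together determine the exponent.

**Corollary 1.** *Let $\mathrm{Reg}^*_c(T)$ be the minimax expected Pareto regret over $\mathcal M(d,p,c)$, all context sequences and all admissible noise. Then*
$$\lim_{c\to\infty}\liminf_{T\to\infty}\frac{\log\mathrm{Reg}^*_c(T)}{\log T}=\lim_{c\to\infty}\limsup_{T\to\infty}\frac{\log\mathrm{Reg}^*_c(T)}{\log T}=\frac{1+d_e}{2+d_e}.$$

## 7 CONCLUSION

When some trade-off is easier than the front as a whole, the Pareto regret is governed by the dimension $d_e$ in (2), which lies strictly between the two zooming dimensions. RZ attains it without knowing either of them.

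The bounds determine the exponent but not the subpolynomial factors, and the constant $c$ in the lower bound depends on $\epsilon'$. RZ also gains its advantage by abandoning most of the front, so it does not pursue the fairness goal of PCZ. A natural next question is how much the price falls when the easy scalarization is known to be linear.

## APPENDIX

### APPENDIX A - PROOF OF LEMMA 1

Fix a learner, a product $X\times B$ of cells of depth $j$, and an objective $i$. Let $\chi_t$ indicate that round $t$ is one of the first $L_j$ plays of this pair by this learner. It is determined before $\xi_t$ is drawn. For each real $\lambda$, the process
$$\exp\Big(\sum_{t'\le t}\chi_{t'}\big(\lambda\xi^i_{t'}-\lambda^2/2\big)\Big)$$
is therefore a supermartingale. Apply Markov's inequality at time $T$ with $\lambda=\pm\rho_j/2$. The probability that all $L_j$ plays occur and their average noise exceeds $\rho_j/2$ in absolute value is at most
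$$2\exp(-L_j\rho_j^2/8)\le2T^{-k-3}.$$

Only depths with $4^j\le T$ can be completed, and they contain at most $2T^{k/2}$ products. A union bound over learners, products and objectives gives failure probability $O(1/T)$.

Outside this event, the noise contributes at most $\rho/2$ to the error in (4). Rounding contributes at most $\rho/2$, and the variation of $\mu$ over $X\times B$ contributes at most $\rho$. ∎

### APPENDIX B - PROOF OF LEMMA 6

By (1), $q+d'\le p'$ and $q\le\kappa$. If $q\le m-2$, take $\omega=\kappa_1=\nu_1=0$, $\kappa_2=q$ and $\nu_2=d'$.

If $q>m-2$, take
$$\kappa_1=\kappa,\qquad\kappa_2=m-2,\qquad\omega=\frac{q-m+2}{\kappa-m+2}\in(0,1].$$
Then $\omega\kappa_1+(1-\omega)\kappa_2=q$. The third term of (1) gives $q\le m-2+\beta g$, so $\omega\kappa=(q-m+2)/\beta\le g$.

If $\kappa+d'\le p'$, take $\nu_1=\nu_2=d'$. Otherwise $\kappa>p'-d'\ge q$, so $\omega<1$. In that case take
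$$\nu_1=p'-\kappa\in[0,d'),\qquad\nu_2=\frac{d'-\omega\nu_1}{1-\omega}\ge d'.$$
Then $\kappa_1+\nu_1=p'$ and $\omega p'+(1-\omega)(\kappa_2+\nu_2)=q+d'\le p'$. Hence $\kappa_2+\nu_2\le p'$. ∎

### APPENDIX C - PROOF OF LEMMA 7

We measure gaps and rivals with $F$ in place of $\mu$, which only changes $c$. If $\bar y$ is a nearest point of $\mathcal I$ to $y$, then
$$F_y(x)\preceq F_{\bar y}(x)-\|y-\bar y\|.$$
Suppose that $y$ has gap at most $\rho$, or is a $\rho$-rival of a Pareto optimal arm. Then $\|y-\bar y\|\le\rho$, and $\bar y$ has the same property. Likewise, any arm dominated by $y$ is dominated by $\bar y$. It is therefore enough to consider arms in islands.

**Condition (P).** Fix $x$. On the arm cube $B$ of a site, $\psi(x,\cdot)$ has the form $\max\{0,\lambda-\|y-y_B\|\}$ for some $\lambda$. So an arm $y\in B$ with $\psi(x,y)>0$ has gap at least $\|y-y_B\|$.

For $\rho\ge s/16$, (I4) gives $\mathcal N_\rho(\mathcal X\times\mathcal I)=O(\rho^{-p})$.

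Let $\rho<s/16$. By (10), an arm in a ticket with gap at most $\rho$ has $\psi>0$, so it lies within $\rho$ of the center. Tickets thus contribute $O(\rho^{-d_x}s^{-p'})=O(\rho^{-p})$. For plateaus there are two cases.

* If $\rho\ge r/8$, cover them entirely. This takes $O(s^{-g-d}(s/\rho)^k)$ sets in $\mathcal X\times\mathcal Y$. The ratio of this bound to $\rho^{-p}$ is nonincreasing in $\rho$, and by (3) it is $O(1)$ at $\rho=r/8$.
* If $\rho<r/8$, then by (10) an arm with gap at most $\rho$ lies within $\rho$ of the center of an $r$-grid cube. The plateaus contain $O(s^{-g-d'}(s/r)^{d_y})=O(r^{-p'})$ such centers, again by (3). They contribute $O(\rho^{-d_x}r^{-p'})=O(\rho^{-p})$.

**Condition (E).** Fix $x$. On $\mathcal W$, some large site $X\times I$ with $x\in X$ is on. Let $y^*$ be the center of $I$, so that $F_{y^*}(x)=V_I+s/8$. Put
$$\delta(y)=\max_i\big(F^i_{y^*}(x)-F^i_y(x)\big).$$
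The $\rho$-rivals of $y^*$ are the arms with $\delta(y)\le\rho$. Let $y$ lie in an island $I'$. The bump heights are $s/4$ and $r/4\le s/16$, so
$$\delta(y)\ge\max_i\big(V_I^i-V_{I'}^i\big)+\begin{cases}\min\{s/4,\ \|y-y_{I'}\|\}&\text{if }I'\text{ is a ticket},\\ s/16&\text{if }I'\text{ is a plateau}.\end{cases}\tag{11}$$

The first term is nonnegative by (I2) and (I3), so $\delta(y)\ge0$. Equality forces $I'$ to be a ticket with the same digits as $I$. In that case $F_y(x)-F_{y^*}(x)$ has equal coordinates, and so it is zero. Hence $y^*$ is Pareto optimal.

Let $\rho\ge s/16$. Let $j\le J$ be the largest level with $b^{-j}>2\rho$, or $j=0$ if there is none. Then $b^{-j}\asymp\rho$. By (11) and (I3), an island containing a $\rho$-rival shares its first $j$ digits with $I$ or with the plateaus of the group of $I$. By (I4), such islands lie in $O(\rho^{-d'})$ cubes of side $b^{-j}$.

Finally, let $\rho<s/16$. By (11) and (I3), a $\rho$-rival lies within $\rho$ of the center of a ticket with the same digits as $I$. There are $O(s^{-d'})=O(\rho^{-d'})$ such tickets. This proves (E). ∎
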